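# LSMH: How Closely One Iterate Can Approach the Smallest Least-Squares Backward Error in a Krylov Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an iterative method, LSMH, for $\min_x\|Ax-b\|_2$ and compare its true backward error, in exact arithmetic, with the smallest backward error $\mu_*$ in the $k$th Golub–Kahan Krylov subspace. Like LSMB, it returns a convex combination of the LSQR and LSMR iterates, but with a different weight. Suppose that the nonzero singular values of $A$ lie in a known interval whose endpoints have ratio $\kappa$. Then the backward error of LSMH is at most $((\kappa/16)^{1/3}+7)\mu_*$ at every step, whereas LSQR, LSMR, and LSMB can each exceed $\mu_*$ by a factor of order $\kappa$. For fixed $k$, no deterministic rule that uses only the first $k$ steps and this interval can guarantee a factor below $(\kappa/16)^{1/3}-O(1)$. The proof rests on a sharp lower bound for $\mu_*$ that needs no spectral information. We also show that the better of LSQR and LSMR has backward error at most $\sqrt2\,\mu_*$, and that $\sqrt2$ is best possible.

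**Key words.** least-squares problem, backward error, LSQR, LSMR, LSMB, Krylov subspace method, Golub–Kahan process

**AMS subject classifications.** 15A06, 65F10, 65F20, 65F50

## 1. Introduction

This paper describes an algorithm, LSMH (the H stands for "hedged"), for the problem

$$\min_x\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m .$$

Its $k$th iterate lies in $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$. With $r=b-Ax$, this is the subspace over which LSQR [15] minimizes $\|r\|$ and LSMR [3] minimizes $\|A^Tr\|$. Denote their iterates by $x^C$ and $x^M$. We judge a vector $x$ by its backward error $\mu(x)$, and our benchmark is

$$\mu_*=\inf_{x\in\mathcal K_k}\mu(x).$$

The closest earlier work is LSMB, due to Hallman and Gu [10]. They replace $\mu$ by a computable estimate, freeze a parameter in that estimate, and prove that the resulting minimizer is a convex combination of $x^C$ and $x^M$. They also show that their estimate improves on those of LSQR and LSMR by at most a factor $\sqrt2$. These results do not compare any iterate with $\mu_*$. Indeed, [10, sect. 3.1] leaves open whether LSQR and LSMR can both be far from it.

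We prove the following statements about the true backward error and the whole subspace. They assume exact arithmetic and that the bidiagonalization has not terminated.

1. If $L_{k+1}$ is the square bidiagonal matrix available at step $k$, then
$$\max\Big\{\frac1{\mu(x^C)^2},\frac1{\sigma_{\min}(L_{k+1})^2}\Big\}\le\frac1{\mu_*^2}\le\frac1{\mu(x^C)^2}+\frac1{\sigma_{\min}(L_{k+1})^2}.$$
Moreover, $\min\{\mu(x^C),\mu(x^M)\}\le\sqrt2\,\mu_*$. Both upper bounds are sharp for every $k$ (Theorems 4.2 and 6.1).

2. The first $k$ steps do not reveal which of $x^C$ and $x^M$ is better, yet a solver must return one vector. Suppose that the nonzero singular values of $A$ lie in a known interval $[\underline\sigma,\overline\sigma]$, and put $\kappa=\overline\sigma/\underline\sigma$. Then an explicit convex combination $x^H$ satisfies
$$\mu(x^H)\le\big((\kappa/16)^{1/3}+7\big)\mu_*$$
(Corollary 5.2). For LSQR, LSMR, and LSMB the corresponding factor can be of order $\kappa$, already at $k=1$ (Theorem 6.3).

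3. For each fixed $k$, every deterministic rule based on the same information has a worst-case factor of at least $(\kappa/16)^{1/3}-O(1)$ as $\kappa\to\infty$. This holds even if the rule may leave $\mathcal K_k$ (Theorem 6.2).

For linear systems, the backward error is minimized over a Krylov subspace by GMBACK and MINPERT [13, 14] and by MINBERR [2]; see [1] for related complexity bounds. There the objective is determined by the projected problem. The least-squares backward error also depends on the part of $A$ that has not yet been seen, and this causes the loss in statement 3. Optimality relative to the information in the bidiagonalization was studied for forward error bounds in [8].

### 1.1. Overview

Section 2 expresses LSQR and LSMR through two nonnegative matrices. Section 3 collects the known facts about the backward error that we use. Section 4 bounds $\mu_*$ from below, and section 5 defines and analyzes LSMH. Section 6 constructs the worst-case examples. Section 7 concludes.

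### 1.2. Notation

Vector norms are Euclidean, and matrix norms carry a subscript. Inequalities and absolute values of vectors and matrices are entrywise, while $\preceq$ is the semidefinite order. We write $P_A$ for the orthogonal projector onto the range of $A$, and $\sigma_+(A)$ for the smallest nonzero singular value. For a vector $r\ne0$, $r^\dagger=r^T/\|r\|^2$.

A step $k\ge1$ and a weight $\tau\in(0,\infty]$ are fixed throughout, with $1/\infty=0$. Iterates carry no step index. We set

$$\|x\|_\tau=(\tau^{-2}+\|x\|^2)^{1/2},\qquad \omega(x)=\|r\|/\|x\|_\tau .$$

## 2. LSQR and LSMR in Golub–Kahan coordinates

### 2.1. The bidiagonalization

After $k$ steps, the Golub–Kahan process [5] has produced matrices $U=U_{k+1}$ and $V=V_{k+1}=[V_k,\ v_{k+1}]$ with orthonormal columns. The columns of $V_k$ span $\mathcal K_k$, and

$$b=\beta_1Ue_1,\qquad AV_k=UB,\qquad A^TU=VL^T. \tag{2.1}$$

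After changing the sign of every second column of $U$ and $V$, we have

$$L=L_{k+1}=\begin{pmatrix}\alpha_1\\-\beta_2&\alpha_2\\&\ddots&\ddots\\&&-\beta_{k+1}&\alpha_{k+1}\end{pmatrix},$$

and $B$ consists of the first $k$ columns of $L$. We assume that $\alpha_i,\beta_i>0$ for $i\le k+1$. Otherwise the process has terminated and LSQR has found an exact solution.

The null space of $B^T$ is spanned by a unit vector $q>0$, determined by $\alpha_iq_i=\beta_{i+1}q_{i+1}$. If $x=V_ky$, then

$$r=Ut,\qquad t=\beta_1e_1-By,\qquad \|A^Tr\|=\|L^Tt\|.$$

As $y$ varies, $t$ ranges over the hyperplane $q^Tt=\beta_1q_1$. In particular $r\neq0$, and every vector not orthogonal to $q$ is parallel to such a $t$.

### 2.2. Two nonnegative matrices

The following explicit inverses are of the kind used by Gantmacher and Krein [4] for a string carrying point masses. Put

$$\ell_0=\frac1{\tau\beta_1q_1},\qquad \ell_i=\frac1{\alpha_iq_i}\quad(1\le i\le k+1).$$

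Define $K$ and $H$, with rows $i=0,\dots,k+1$ and columns $j=1,\dots,k+1$, by

$$K_{ij}=\begin{cases}\ell_iq_j,&j>i,\\0,&j\le i,\end{cases}\qquad H_{ij}=\begin{cases}0,&j>i,\\ \ell_iq_j,&j\le i.\end{cases}$$

Finally, let

$$g=Kq,\qquad h=Hq,\qquad G=H(I-qq^T)H^T,\qquad \chi=\|G\|_2 .$$

The vectors $g$ and $h$ are nonnegative and nonzero, and $h_0=0$.

**Lemma 2.1.**

(a) *If $x=V_ky$, then $\|Kt\|=\|x\|_\tau$. Row $0$ of $H$ is zero, and its other rows form $L^{-1}$.*

(b) *$KK^T=G+gg^T$, $HH^T=G+hh^T$, and $KH^T=gh^T-G$.*

(c) *$0\le G\le gh^T$ and $0\le KH^T\le gh^T$.*

(d) *$\chi\le\|g\|\|h\|$ and $\|H\|_2^2\ge\chi+\chi^2/\|g\|^2$.*

*Proof.* The relations $\alpha_jq_j=\beta_{j+1}q_{j+1}$ give $KBe_j=-e_j$ for $1\le j\le k$ and $HLe_j=e_j$ for $1\le j\le k+1$. Also $\beta_1Ke_1=\tau^{-1}e_0$. Thus $Kt=(\tau^{-1},y^T,0)^T$, and (a) follows.

Since $K+H=\ell q^T$, we have $K(I-qq^T)=-H(I-qq^T)$. This gives (b).

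With $F_i=q_1^2+\dots+q_i^2\in[0,1]$, we have
$$G_{ij}=\ell_i\ell_j(\min\{F_i,F_j\}-F_iF_j)\ge0.$$
Thus $G$ and $KH^T$ are nonnegative matrices with sum $gh^T$, which gives (c).

By the Perron–Frobenius theorem there is a unit vector $p\ge0$ with $\chi p=Gp\le(h^Tp)g$. Hence $\chi\le\|g\|\,h^Tp\le\|g\|\|h\|$, and
$$\|H\|_2^2\ge p^T(G+hh^T)p\ge\chi+\chi^2/\|g\|^2.\qquad\square$$

### 2.3. The iterates of LSQR and LSMR

Define

$$\omega_C=\omega(x^C),\qquad \eta_C=\frac{\|A^Tr^C\|}{\|r^C\|},\qquad \eta_M=\frac{\|A^Tr^M\|}{\|r^M\|},\qquad \hat\rho=\frac{\|A^Tr^M\|}{\|r^C\|}.$$

The minimization properties of the two methods give $\eta_M\le\hat\rho\le\eta_C$.

**Lemma 2.2.** *We have*

$$\omega_C=\frac1{\|g\|},\qquad \hat\rho=\frac1{\|h\|},\qquad \frac1{\eta_M^2}=\|h\|^2+\frac{h^TGh}{\|h\|^2}, \tag{2.2}$$

$$(r^M-r^C)^Tr^C=0,\qquad \|r^M-r^C\|^2\le\frac{\hat\rho}{\omega_C}\|r^C\|^2, \tag{2.3}$$

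*and, for $0\le\gamma\le1$,*

$$\|(1-\gamma)x^C+\gamma x^M\|_\tau\ge(1-\gamma)\|x^C\|_\tau. \tag{2.4}$$

*Proof.* The shortest vector in the hyperplane $q^Tt=\beta_1q_1$ is $t^C=\|r^C\|q$, where $\|r^C\|=\beta_1q_1$.

Every $t$ equals $H^Tp$ for a unique $p$ with $p_0=0$, and then $\|L^Tt\|=\|p\|$ and $q^Tt=h^Tp$. Therefore
$$t^M=\|r^C\|\,H^Th/\|h\|^2.$$
Lemma 2.1(a) and (b) now give (2.2).

The vector $t^M-t^C=(I-qq^T)t^M$ is orthogonal to $q$, and its squared norm is
$$\|r^C\|^2\,h^TGh/\|h\|^4\le\|r^C\|^2\|g\|/\|h\|.$$
This is (2.3). Finally, (2.4) holds because $Kt^C$ and $Kt^M$ are both nonnegative. $\square$

## 3. Motivation for LSMH

**Definition 3.1.** *The backward error of $x$ is*

$$\mu(x)=\min\big\{\|[E,\ \tau f]\|_F:\ (A+E)^T\big((A+E)x-(b+f)\big)=0\big\},$$

*where $\tau=\infty$ means that $f=0$.*

Multiplying $A$ and $b$ by the same positive number multiplies $\mu$ by that number. We abbreviate $\mu_C=\mu(x^C)$, which is positive because $L^Tq\ne0$.

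If $\tau=\infty$ and $x=0$, then $\mu(x)=\|A^Tb\|/\|b\|$. The formulas below that contain $\omega=\omega(x)$ exclude this case.

### 3.1. Formulas and estimates for $\mu(x)$

Let $r\neq0$.

- In 1977, Stewart [17] gave a perturbation showing that $\mu(x)\le\|A^Tr\|/\|r\|$.

- In 1995, Waldén, Karlson, and Sun [18] found the exact value:
$$\mu(x)^2=\min\Big\{\omega^2,\ \min_{\|u\|=1}\big(\|A^Tu\|^2+\omega^2\|(I-rr^\dagger)u\|^2\big)\Big\}. \tag{3.1}$$
For unit $u$, the last term equals $\|(I-uu^T)r\|^2/\|x\|_\tau^2$.

- In 1997, Karlson and Waldén [12] introduced the estimate
$$\nu(x)=\frac{\omega}{\|r\|}\big\|(A^TA+\omega^2I)^{-1/2}A^Tr\big\|. \tag{3.2}$$
Gratton, Jiránek, and Titley-Peloquin [6] proved in 2012 that $\nu(x)\le\mu(x)\le\sqrt2\,\nu(x)$.

- In 2010, Jiránek and Titley-Peloquin [11] bounded $\mu(x)$ using bidiagonal matrices; LSMB is built on their bounds. Simpler bounds, which can be loose for ill-conditioned $A$, were analyzed in [7].

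- In 2026, Hallman [9] expressed $\mu(x)$ exactly as a maximum over single directions $Av$.

We need two consequences of (3.2). Solving a ridge regression problem shows that

$$\nu(x)^2=\min_e\Big(\big\|A^T(r/\|r\|-e)\big\|^2+\omega^2\|e\|^2\Big). \tag{3.3}$$

The Cauchy–Schwarz inequality gives the bound underlying [12]: for every unit vector $v$,

$$\mu(x)\ge\frac{|(Av)^Tr|}{\big(\|r\|^2+\|Av\|^2\|x\|_\tau^2\big)^{1/2}}. \tag{3.4}$$

This also holds when $\|x\|_\tau=0$.

All of these results concern one given vector. A comparison with $\mu_*$ requires a lower bound valid throughout $\mathcal K_k$, where $\omega(x)$ can vary widely.

## 4. The smallest backward error in the Krylov subspace

The idea is to take a vector $u$ that makes (3.1) small for some $x\in\mathcal K_k$ and reuse its component outside the range of $U$ to test $x^C$. In this way the single number $\mu_C$ controls the unseen part of $A$.

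### 4.1. A sufficient condition

**Lemma 4.1.** *Suppose that $\mu_C=1$, so that $\|g\|\le1$ and $\lambda=\omega_C^2-1\ge0$. Let $\xi\ge\chi$ and $\zeta=1+\xi$ satisfy*

$$\varphi:=h^T(I-G/\zeta)^{-1}h\le\xi\qquad\text{and}\qquad\zeta(\xi-\chi)\ge\lambda\chi^2. \tag{4.1}$$

*Then $\mu(x)^2\ge1/\zeta$ for every $x\in\mathcal K_k$.*

*Proof.* The first condition gives $hh^T\preceq\zeta I-G$, so $\sigma_{\min}(L)^2\ge1/\zeta$. This settles the case $\tau=\infty$, $x=0$, in which $\mu(x)=\|L^Te_1\|$.

In the remaining cases, suppose that $\mu(x)^2<1/\zeta$. Since $\|K\|_2^2\le\chi+\|g\|^2\le\zeta$, we have $\omega(x)^2\ge1/\zeta$. So by (3.1) there is a unit vector $u$ with

$$\|A^Tu\|^2+\epsilon<\frac1\zeta,\qquad \epsilon=\frac{\|(I-uu^T)r\|^2}{\|Kt\|^2}. \tag{4.2}$$

*Step 1: coordinates for $u$.* Write $u=Uf+w$ with $U^Tw=0$. By (2.1), $V_k^TA^Tw=0$. Since $L^Tq=\alpha_{k+1}q_{k+1}e_{k+1}$, there is a scalar $\theta$ with
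$$V^TA^Tw=-\theta L^Tq.$$
Replacing $u$ by $-u$ if necessary, we may assume $\theta\ge0$. Put $\delta=\|(I-VV^T)A^Tw\|^2$.

For any $p$ with $p_0=0$, let $u(p)=U(\theta q+H^Tp)+w$. Its component along the unit vector $Uq$ is $\theta+h^Tp$, and

$$\|A^Tu(p)\|^2=\|p\|^2+\delta,\qquad \|u(p)\|^2=(\theta+h^Tp)^2+p^TGp+\|w\|^2. \tag{4.3}$$

*Step 2: testing $x^C$.* Put $\Delta=\delta+\lambda\|w\|^2$. The residual $r^C$ is parallel to $Uq$, and $\mu_C=1$. Hence (3.1) and (4.3) give
$$\|p\|^2+\lambda p^TGp+\Delta\ge(\theta+h^Tp)^2$$
whenever $p_0=0$. Take $p=sh/(1+\lambda\chi)$ and set $\psi=\|h\|^2/(1+\lambda\chi)>0$. Then
$$\psi(1-\psi)s^2-2\theta\psi s+\Delta-\theta^2\ge0\qquad\text{for all real }s.$$
The leading coefficient and the discriminant yield

$$\psi\le1,\qquad\theta^2\le(1-\psi)\Delta. \tag{4.4}$$

*Step 3: a lower bound on $\epsilon$.* We have $u=u(\hat p)$ for some $\hat p$ with $\hat p_0=0$. From now on let $p=|\hat p|$ and $\pi=\theta+h^Tp$. Then $|f|\le\theta q+H^Tp$, and Lemma 2.1(c) gives $|Kf|\le\pi g$. Therefore

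$$1=\|u\|^2\le\pi^2+p^TGp+\|w\|^2,\qquad\|Kf\|\le\pi\|g\|. \tag{4.5}$$

With $s=u^Tr$ we have $\|(I-uu^T)r\|^2=\|t-sf\|^2+s^2\|w\|^2$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\|w\|\|Kt\|&\le\|w\|\|K\|_2\|t-sf\|+|s|\|w\|\|Kf\|\\&\le\big(\|w\|^2\|K\|_2^2+\|Kf\|^2\big)^{1/2}\|(I-uu^T)r\|.\end{aligned}$$

Thus $\|w\|^2\le\epsilon\big(\chi\|w\|^2+\|g\|^2(\pi^2+\|w\|^2)\big)$. Put $c=1-\chi/\zeta$, and note that $1/\zeta\le c\le1$. Since $\epsilon<1/\zeta$, we obtain

$$\epsilon(\pi^2+\|w\|^2)\ge c\,\omega_C^2\|w\|^2. \tag{4.6}$$

*Step 4: the contradiction.* Combining (4.2), (4.3), (4.5), and (4.6) gives

$$\begin{aligned}\|p\|^2+\delta&<(1/\zeta-\epsilon)(\pi^2+p^TGp+\|w\|^2)\\&\le(\pi^2+p^TGp)/\zeta-(c\,\omega_C^2-1/\zeta)\|w\|^2.\end{aligned}$$

Because $c\,\omega_C^2-1/\zeta\ge c\lambda$ and $\delta\ge c\delta$, it follows that

$$p^T(I-G/\zeta)p+c\Delta<\pi^2/\zeta. \tag{4.7}$$

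On the other hand, (4.4) and the Cauchy–Schwarz inequality give

$$\pi^2=(h^Tp+\theta)^2\le\Big(\varphi+\frac{1-\psi}{c}\Big)\big(p^T(I-G/\zeta)p+c\Delta\big).$$

This contradicts (4.7) once we show that $\varphi+(1-\psi)/c\le\zeta$.

If $\psi\ge\chi/\zeta$, then $(1-\psi)/c\le1$, and $\varphi\le\xi$ suffices. If $\psi<\chi/\zeta$, the second condition in (4.1) gives
$$c\varphi\le\|h\|^2=\psi+\psi\lambda\chi\le\psi+\lambda\chi^2/\zeta\le\psi+\xi-\chi.$$
Hence $c\varphi+1-\psi\le\zeta-\chi=c\zeta$, as required. $\square$

### 4.2. Upper and lower bounds on $\mu_*$

**Theorem 4.2.** *We have $\mu_*\le\min\{\mu_C,\sigma_{\min}(L)\}$, and*

$$\frac1{\mu_*^2}\le\frac1{\mu_C^2}+\frac1{\sigma_{\min}(L)^2}, \tag{4.8}$$

$$\frac1{\mu_*^2}\le\frac1{\min\{\mu_C,\eta_M\}}\Big(\frac1{\mu_C}+\frac1{\eta_M}\Big). \tag{4.9}$$

*In particular, $\min\{\mu(x^C),\mu(x^M)\}\le\sqrt2\,\mu_*$.*

*Proof.* The matrix $(LL^T)^{-1}=H^TH$ is nonnegative, so it has a nonnegative dominant eigenvector. That vector is not orthogonal to $q$. Hence some $x\in\mathcal K_k$ has $\|A^Tr\|/\|r\|=\sigma_{\min}(L)$, which proves the first claim.

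For the other claims, scale $A$ and $b$ so that $\mu_C=1$. We apply Lemma 4.1 twice.

For (4.8), take $\xi=\|H\|_2^2=\sigma_{\min}(L)^{-2}$. Then
$$hh^T\preceq\xi I-G\preceq\xi(I-G/\zeta),$$
so $\varphi\le\xi$. Lemma 2.1(d) gives $\xi-\chi\ge\omega_C^2\chi^2\ge\lambda\chi^2$. Thus (4.1) holds.

For (4.9), put $d=1/\eta_M\ge\|h\|$ and $\zeta=\max\{1,d\}(1+d)$. Then $\xi=\zeta-1\ge\max\{d,d^2\}$, and
$$\chi\le\|g\|d\le\|g\|\xi\le\xi,\qquad \zeta-\chi\ge\zeta-d\ge d^2\ge\|h\|^2.$$
By (2.2),
$$\varphi=\|h\|^2+h^TG(\zeta I-G)^{-1}h\le\|h\|^2+\frac{h^TGh}{\|h\|^2}=d^2\le\xi.$$
Also,
$$\zeta(\xi-\chi)\ge(\xi+\xi^2)(1-\|g\|)\ge2d^2(1-\|g\|)\ge d^2(1-\|g\|^2)=\lambda\|g\|^2d^2\ge\lambda\chi^2.$$
So (4.1) holds again. The last claim follows from (4.9) and $\mu(x^M)\le\eta_M$. $\square$

Inequality (4.9) also shows that when $\mu_C$ and $\eta_M$ differ greatly, the better of the two iterates is optimal to within a factor close to $1$.

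**Corollary 4.3.** *We have $1/\mu_*\le1/\mu_C+1/\hat\rho$.*

*Proof.* By Lemmas 2.1 and 2.2,
$$\sigma_{\min}(L)^{-2}\le\chi+\|h\|^2\le\frac1{\omega_C\hat\rho}+\frac1{\hat\rho^2}.$$
Insert this in (4.8) and use $\omega_C\ge\mu_C$. $\square$

## 5. Algorithm LSMH

By Theorem 4.2 it would be enough to know whether $\mu_C$ or $\eta_M$ is smaller. Since $\mu_C$ is unknown, we move from $x^C$ toward $x^M$ only as far as is safe when $\mu_C$ is very small. For a parameter $\tilde\sigma>0$, define

$$x^H=(1-\gamma)x^C+\gamma x^M,\qquad\gamma=\min\Big\{1,\ \frac{\omega_C}{\tilde\sigma}\cdot\frac{\|A^Tr^C\|}{\|A^Tr^M\|}\Big\}. \tag{5.1}$$

### 5.1. Pseudocode for LSMH

1. (Initialize) Given $0<\underline\sigma\le\sigma_+(A)$ and $\overline\sigma\ge\|A\|_2$, set $\tilde\sigma=(16\,\underline\sigma\,\overline\sigma^2)^{1/3}$.
2. (Iterate) Run the joint LSQR and LSMR recurrences of [10, sect. 2.5].
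3. (Update the weight) Obtain $\omega_C$, $\|A^Tr^C\|$, and $\|A^Tr^M\|$ from the scalar recurrences of [10, sects. 5.1–5.3], and compute $\gamma$ from (5.1).
4. (Form the iterate) When an iterate is wanted, return $x^H$.

Step 3 takes $O(1)$ operations, so LSMH has the same vector operations and storage as LSMB.

### 5.2. The backward error of LSMH

**Theorem 5.1.** *For every $\tilde\sigma>0$, the vector (5.1) satisfies*

$$\mu(x^H)\le(R+7)\,\mu_*,\qquad R=\max\Big\{\frac{\|A\|_2}{\tilde\sigma},\ \frac14\Big(\frac{\tilde\sigma}{\sigma_+(A)}\Big)^{1/2}\Big\}.$$

*Proof.* Write $\mu_H=\mu(x^H)$, $\sigma=\sigma_+(A)$, and $\nu_C=\nu(x^C)\le\mu_C\le\omega_C$. Normalize both residuals by the same number:
$$f^C=r^C/\|r^C\|,\qquad f^M=r^M/\|r^C\|.$$
Then $\|A^Tf^C\|=\eta_C$ and $\|A^Tf^M\|=\hat\rho$. We first prove

$$\mu_H\le\gamma\hat\rho+2\nu_C\qquad\text{and}\qquad\mu_H\le(R+4)\hat\rho. \tag{5.2}$$

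If $\gamma=1$, both follow from $\mu(x^M)\le\eta_M\le\hat\rho$. In Steps 1–3, assume that $s=1-\gamma>0$, so that $\omega_C\eta_C=\gamma\tilde\sigma\hat\rho$.

*Step 1: a test vector for $x^H$.* Let $e$ attain the minimum

$$\Phi=\min_e\big(s^2\|A^T(f^C-e)\|^2+\omega_C^2\|e\|^2\big)^{1/2}.$$

By (3.3), $\Phi\le\nu_C$, and hence $\|e\|\le\nu_C/\omega_C$.

The residual of $x^H$ is $\|r^C\|f$, where $f=sf^C+\gamma f^M$ and $\|f\|\ge1$. By (2.4),
$$s\mu_H\le s\,\omega(x^H)\le\omega_C\|f\|.$$
Apply (3.1) in the direction of $u=f-se$. Since $\|(I-ff^\dagger)u\|\le s\|e\|$,

$$\mu_H\|u\|\le\big(\|A^Tu\|^2+\omega_C^2\|f\|^2\|e\|^2\big)^{1/2}\le\|f\|(\gamma\hat\rho+\Phi).$$

(The inequality is trivial if $u=0$.) Now $\|u\|\ge\|f\|-s\|e\|$ and $s\mu_H/\|f\|\le\min\{\omega_C,\mu_H\}$. Therefore

$$\mu_H\le\gamma\hat\rho+\Phi+\min\{1,\mu_H/\omega_C\}\,\nu_C. \tag{5.3}$$

This proves the first inequality in (5.2).

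*Step 2: the last term of (5.3).* Use $f^C-\theta f^M$ as a trial vector in (3.3), with $\theta=\omega_C/(\omega_C+\hat\rho)$. By (2.3),

$$\nu_C^2\le\theta^2(\hat\rho^2+\omega_C\hat\rho)+(1-\theta)^2\omega_C^2=\omega_C\hat\rho\,\frac{\omega_C(\omega_C+2\hat\rho)}{(\omega_C+\hat\rho)^2}\le\omega_C\hat\rho.$$

So the last term of (5.3) is at most $(\hat\rho+2\nu_C)\nu_C/\omega_C\le3\hat\rho$.

*Step 3: the term $\Phi$.* We use a midpoint identity of the type found in the hypercircle method [16]. The vector $f^M-f^C$ lies in the range of $A$ and is orthogonal to $f^C$. Hence $(P_Af^C)^T(P_Af^M)=\|P_Af^C\|^2$, and

$$\big\|P_A(f^C-\tfrac12f^M)\big\|=\tfrac12\|P_Af^M\|\le\frac{\hat\rho}{2\sigma}.$$

For $0\le\theta\le1$, use $e'=\theta P_A(f^C-\frac12f^M)$ as a trial vector for $\Phi$. Since $A^T(f^C-e')=(1-\theta)A^Tf^C+\frac\theta2A^Tf^M$,

$$\Phi\le\frac{s\hat\rho}2+\Big((1-\theta)^2(s\eta_C)^2+\theta^2\Big(\frac{\omega_C\hat\rho}{2\sigma}\Big)^2\Big)^{1/2}.$$

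For $X,Y>0$, the minimum of $(1-\theta)^2X^2+\theta^2Y^2$ on $[0,1]$ is $X^2Y^2/(X^2+Y^2)\le XY/2$. Here

$$\frac{XY}2=\frac{s\,\omega_C\eta_C\hat\rho}{4\sigma}=\frac{\gamma(1-\gamma)\tilde\sigma}{4\sigma}\hat\rho^2\le\frac{\tilde\sigma}{16\sigma}\hat\rho^2\le R^2\hat\rho^2.$$

Thus $\gamma\hat\rho+\Phi\le(R+1)\hat\rho$. Together with (5.3) and Step 2, this proves the second inequality in (5.2).

*Step 4: comparison with $\mu_*$.* By (3.2), $\eta_C\le(1+\|A\|_2/\omega_C)\nu_C$. Since $\hat\rho\le\eta_C$, the definition of $\gamma$ gives

$$\gamma\hat\rho\le\eta_C\min\{1,\omega_C/\tilde\sigma\}\le(1+\|A\|_2/\tilde\sigma)\,\nu_C\le(R+1)\mu_C.$$

Hence (5.2) implies both
$$\mu_H\le(R+4)\min\{\mu_C,\hat\rho\}\qquad\text{and}\qquad\mu_H\le3\max\{\mu_C,\hat\rho\}.$$
By Corollary 4.3, $\mu_H/\mu_*\le\mu_H/\mu_C+\mu_H/\hat\rho\le R+7$. $\square$

Balancing the two terms in $R$ gives the main bound.

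**Corollary 5.2.** *Suppose that the nonzero singular values of $A$ lie in $[\underline\sigma,\overline\sigma]$, with $\underline\sigma>0$. Let $\kappa=\overline\sigma/\underline\sigma$ and $\tilde\sigma=(16\,\underline\sigma\,\overline\sigma^2)^{1/3}$. Then*

$$\mu(x^H)\le\big((\kappa/16)^{1/3}+7\big)\mu_*.$$

### 5.3. Regularized problems

The results apply to the stacked matrix $\binom{A}{\lambda I}$ with right-hand side $\binom b0$, provided that the whole matrix may be perturbed, as in [10, sect. 5.7]. For $\lambda>0$ one can then take $\underline\sigma=\lambda$.

## 6. Worst-case examples

In this section $\delta\to0^+$. Constants in $O(\cdot)$ may depend on $k$, and in section 6.1 on $c$, but never on $x$. Consider the following vectors in $\mathbb R^{k+2}$:

$$\begin{gathered}a_i=\delta^{-2}(e_i-e_{i+1})\quad(1\le i<k),\\ a_k=\sqrt k\,\delta\,e_k-e_{k+1},\qquad a_{k+1}=\alpha e_{k+1}-\beta e_{k+2}.\end{gathered} \tag{6.1}$$

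Here $\alpha,\beta>0$. Let $b=\beta_1e_1$ with $\tau\beta_1\ge\delta^{-2}$. For the matrix with columns (6.1), $U$ and $V$ consist of coordinate vectors, and $L$ does not depend on $\beta$.

Put
$$f(s)=(k^{-1/2},\dots,k^{-1/2},\,s\delta,\,0)^T,\qquad0\le s\le1.$$
Then $Uq=f(1)/\|f(1)\|$, and each $f(s)$ is parallel to the residual of some $x(s)\in\mathcal K_k$, with $x(1)=x^C$. Vectors in $\mathcal K_k$ satisfy $x_k=r_{k+1}$, where subscripts denote entries. Therefore

$$\|A^Tf(0)\|=\delta,\qquad \omega(x(s))\le\frac{\|f(s)\|}{s\delta}\quad(s>0). \tag{6.2}$$

Suppose now that $\alpha=\delta^2\beta$ and $\beta\ge\delta^{-2}$. Then every $x\in\mathbb R^{k+1}$ satisfies

$$\|x\|_\tau=|r_{k+1}|+O(\delta^2)\|r\|. \tag{6.3}$$

Indeed, $x_{k+1}=r_{k+2}/\beta$ and $x_k=r_{k+1}+\delta^2r_{k+2}$. The remaining contributions are $O(\delta^2)\|r\|$, because

$$x_i=\delta^2\Big(\sum_{j=i+1}^kr_j+\sqrt k\,\delta x_k\Big)\quad(i<k),\qquad\frac1\tau\le\delta^2\beta_1=\delta^2\Big(\sum_{j=1}^kr_j+\sqrt k\,\delta x_k\Big).$$

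### 6.1. Sharpness of Theorem 4.2

**Theorem 6.1.** *For every $k\ge1$, $\tau\in(0,\infty]$, and $c>0$, there is a family of problems for which, as $\delta\to0$,*

$$\mu_C\sim c\delta,\qquad\mu(x^M)\sim\sigma_{\min}(L)\sim\delta,\qquad\mu_*\sim\frac{c\delta}{\sqrt{1+c^2}}.$$

*Thus (4.8) is sharp for every limiting ratio of its two terms, and $c=1$ shows that $\sqrt2$ cannot be reduced.*

*Proof.* Take $\alpha=\delta^{-1}$ and $\beta=\delta^{-3}$ in (6.1), and append the column $a_{k+2}=c\delta^{-2}e_{k+2}$. Relations (6.2) and (6.3) remain valid on $\mathcal K_k$.

The unit vector $v=(c\delta e_{k+1}+e_{k+2})/\sqrt{1+c^2\delta^2}$ has $Av=c\,e_{k+1}/\sqrt{1+c^2\delta^2}$. So (3.4) and (6.3) give $\mu_C\ge c\delta(1-o(1))$.

Let $f$ be a unit vector in the range of $U$ with $\|A^Tf\|\le2\delta$. Then $f_i-f_{i+1}=O(\delta^3)$ for $i<k$, and $f_{k+1}=O(\delta^2)$. Consequently
$$|a_k^Tf|=\delta+O(\delta^2).$$
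With (6.2), this shows that $\sigma_{\min}(L)\sim\delta$.

The residual of $x(0)$ has norm $\sqrt{1+\delta^2}\,\|r^C\|$. Hence $\mu(x^M)\le\eta_M\le\hat\rho\le\delta\sqrt{1+\delta^2}$. We may therefore take $f=r^M/\|r^M\|$ above, and (3.4) with $v=e_k$ gives $\mu(x^M)\sim\delta$.

Finally, apply (3.1) to $x(s)$ in the direction of $u=f(s)+s\delta^3e_{k+2}$. By (6.2),
$$\mu_*^2\le\delta^2\big((1-s)^2+c^2s^2\big)+\delta^4.$$
For $s=1/(1+c^2)$, the right-hand side is $c^2\delta^2/(1+c^2)+\delta^4$. Inequality (4.8) now forces the stated asymptotics for both $\mu_*$ and $\mu_C$. $\square$

### 6.2. Optimality of LSMH

**Theorem 6.2.** *For every $k\ge1$ there is a constant $C_k$ with the following property. Let $\tau\in(0,\infty]$, and let $\kappa=\overline\sigma/\underline\sigma$ be sufficiently large in terms of $k$. Then there are a vector $b$ and matrices $A_1,A_2\in\mathbb R^{(k+2)\times(k+1)}$ such that*

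- *all singular values of both matrices lie in $[\underline\sigma,\overline\sigma]$;*
- *both problems produce the same $U_{k+1}$, $V_{k+1}$, and $L_{k+1}$;*
- *every $x\in\mathbb R^{k+1}$ satisfies $\mu(x)\ge\big((\kappa/16)^{1/3}-C_k\big)\mu_*$ for at least one of the two problems.*

*Proof.* Use (6.1) with $\alpha=\sqrt2/\delta$. Let $A_1$ have $\beta=\sqrt2/\delta$, and let $A_2$ have $\beta=\sqrt2/\delta^3$. Write $\mu_i$ and $\mu_{*,i}$ for the quantities belonging to $A_i$.

*Singular values.* Deleting the entry $\sqrt k\delta$ leaves a block diagonal matrix. The first block, absent when $k=1$, has singular values of order $\delta^{-2}$. The second block is $\left(\begin{smallmatrix}-1&\alpha\\0&-\beta\end{smallmatrix}\right)$, whose inverse has squared Frobenius norm at most $2+\delta^2/2$. So for some $C$ depending only on $k$, and for small $\delta$, all singular values of $A_1$ and $A_2$ lie in
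$$\big[(1-C\delta)/\sqrt2,\ (1+C\delta)\sqrt2\,\delta^{-3}\big].$$
Choose a small $\delta$ so that the endpoints have ratio $\kappa$. A final rescaling of $A_i$ and $b$ turns this interval into $[\underline\sigma,\overline\sigma]$ without changing any ratio $\mu/\mu_*$. We have

$$(\kappa/16)^{1/3}=\frac1{2\delta}+O(1). \tag{6.4}$$

*The optimal errors.* By (6.2), $\mu_{*,1}\le\delta$. The vector $u=f(1)+\delta^3e_{k+2}$ satisfies $A_2^Tu=0$. So (3.1) and (6.2) give $\mu_{*,2}\le\mu_2(x^C)\le\delta^2$.

*An arbitrary $x$.* Let $r=b-A_2x$, which is nonzero because $u^Tb\ne0$. Put $f=r/\|r\|$ and $s=|f_{k+1}|/\delta$. By (6.3),
$$\|x\|_\tau=\delta(s+O(\delta))\|r\|.$$
The residual $b-A_1x$ is obtained from $r$ by multiplying its last entry by $\delta^2$.

Suppose that $s\ge1/2$. Then (3.4) for $A_1$, with $v=e_{k+1}$, gives

$$\mu_1(x)\ge\frac{\sqrt2\,(s-\delta)}{\big(1+4(s+O(\delta))^2\big)^{1/2}}\ge\frac12-O(\delta).$$

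Hence $\mu_1(x)/\mu_{*,1}\ge1/(2\delta)-O(1)$.

Suppose instead that $s<1/2$. We may assume $\mu_2(x)\le\delta$, since otherwise $\mu_2(x)/\mu_{*,2}>1/\delta$. Then (3.4) gives
$$|a_j^Tf|\le\delta\big(1+O(\delta)\|a_j\|\big)$$
for every column $a_j$ of $A_2$. For $j<k$ this yields $f_j-f_{j+1}=O(\delta^2)$, and for $j=k+1$ it yields $f_{k+2}=O(\delta^2)$. As $\|f\|=1$, we get $\sqrt k\,|f_k|=1+O(\delta^2)$. Now (3.4) with $v=e_k$ gives

$$\mu_2(x)\ge\frac{\delta\sqrt k\,|f_k|-s\delta}{(1+O(\delta^2))^{1/2}}\ge\frac\delta2-O(\delta^3).$$

Hence $\mu_2(x)/\mu_{*,2}\ge1/(2\delta)-O(1)$. In both cases (6.4) completes the proof. $\square$

A deterministic rule that sees only $b$, $\tau$, the interval, and the first $k$ steps returns the same vector for both problems. So for fixed $k$, the factor in Corollary 5.2 is the best possible up to an additive constant.

### 6.3. LSQR, LSMR, and LSMB

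By LSMB we mean the iterate of [10, sect. 4.4], with its positive parameters $\tilde c$ and $\tilde\omega$ chosen as in [10, sects. 4.2 and 5.5]. Its weight on $x^M$ is positive and depends only on $\beta_1$, $L$, $\tau$, and the lower bound $\underline\sigma$.

**Theorem 6.3.** *Let $k=1$ and $\tau\in(0,\infty]$. For each of LSQR, LSMR, and LSMB, there are a constant $c>0$ and a family of problems, with singular values in intervals of ratio $\kappa\to\infty$, on which the iterate satisfies $\mu(x)\ge c\,\kappa\,\mu_*$.*

*Proof.* For LSQR, use the matrix $A_1$ above. When $k=1$, its condition number is $(2\sqrt2+o(1))/\delta$. The vector $x^C$ has $s=(1+\delta^2)^{-1/2}\ge1/2$, so $\mu_C/\mu_*\ge1/(2\delta)-O(1)$.

For the other two methods, take

$$A=\begin{pmatrix}1&0\\-1&1\\0&-\beta\end{pmatrix},\qquad b=e_1,\qquad\beta\ge1.$$

The singular values lie in $[1,\beta+2]$. Here $x^C=(1/2,0)^T$, and the direction $u=(1,1,1/\beta)^T$ in (3.1) gives $\mu_*\le\omega_C/\beta$, where $\omega_C$ does not depend on $\beta$.

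Since $x^M=(2/5,0)^T$, both LSMR and LSMB return a vector $(y,0)^T$ with $y\ne1/2$ independent of $\beta$. For this vector $(Ae_1)^Tr=1-2y\neq0$. So (3.4) bounds its backward error below by a positive number independent of $\beta$. Now let $\beta\to\infty$. $\square$

## 7. Conclusion

The factor $\sqrt2$ that Hallman and Gu found for their estimates also holds for the true backward error: no vector in the Krylov subspace beats both LSQR and LSMR by more. The main loss comes from not knowing which of the two is better. Given an interval of ratio $\kappa$ containing the nonzero singular values, the best factor that a deterministic rule can guarantee from a fixed number of Golub–Kahan steps is $(\kappa/16)^{1/3}+O(1)$. A convex combination attains it, while the LSMB weight can lose a factor of order $\kappa$.

These are worst-case statements in exact arithmetic. LSMH need not have a smaller error than LSMB on a particular problem, and it is not designed to minimize a computable stopping criterion. We have not tested it numerically or analyzed its behavior in floating point.

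## References

[1] M. Dereziński, M. W. Mahoney, R. A. Meyer, and C. Musco, *From smoothed analysis to backward error: The power of adaptive perturbations*, arXiv:2611.18545, 2026.

[2] M. Dereziński, Y. Nakatsukasa, and E. Rebrova, *Towards universal convergence of backward error in linear system solvers*, arXiv:2604.16075, 2026.

[3] D. C.-L. Fong and M. Saunders, *LSMR: An iterative algorithm for sparse least-squares problems*, SIAM J. Sci. Comput., 33 (2011), pp. 2950–2971.

[4] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised ed., AMS Chelsea, Providence, RI, 2002.

[5] G. H. Golub and W. Kahan, *Calculating the singular values and pseudo-inverse of a matrix*, SIAM J. Numer. Anal., 2 (1965), pp. 205–224.

[6] S. Gratton, P. Jiránek, and D. Titley-Peloquin, *On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 822–836.

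[7] S. Gratton, P. Jiránek, and D. Titley-Peloquin, *Simple backward error bounds for linear least-squares problems*, Linear Algebra Appl., 439 (2013), pp. 78–89.

[8] E. Hallman, *Sharp 2-norm error bounds for LSQR and the conjugate gradient method*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1183–1207.

[9] E. Hallman, *A variational equation and lower bound for the linear least-squares backward error*, arXiv:2605.09211, 2026.

[10] E. Hallman and M. Gu, *LSMB: Minimizing the backward error for least-squares problems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1295–1317.

[11] P. Jiránek and D. Titley-Peloquin, *Estimating the backward error in LSQR*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2055–2074.

[12] R. Karlson and B. Waldén, *Estimation of optimal backward perturbation bounds for the linear least squares problem*, BIT, 37 (1997), pp. 862–869.

[13] E. M. Kasenally, *GMBACK: A generalised minimum backward error algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 16 (1995), pp. 698–719.

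[14] E. M. Kasenally and V. Simoncini, *Analysis of a minimum perturbation algorithm for nonsymmetric linear systems*, SIAM J. Numer. Anal., 34 (1997), pp. 48–66.

[15] C. C. Paige and M. A. Saunders, *LSQR: An algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

[16] W. Prager and J. L. Synge, *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math., 5 (1947), pp. 241–269.

[17] G. W. Stewart, *Research, development, and LINPACK*, in Mathematical Software III, Academic Press, New York, 1977, pp. 1–14.

[18] B. Waldén, R. Karlson, and J.-G. Sun, *Optimal backward perturbation bounds for the linear least squares problem*, Numer. Linear Algebra Appl., 2 (1995), pp. 271–286.
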